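\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Rg}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\title{Minimum energy without null controllability:\\
a solvability criterion and a uniqueness theorem\\
for the non-standard Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V(t,x)$ be the least energy needed to steer the system $y'=Ay+Bu$ from $0$ to $x$ in time $t$, where $A$ generates a $C_0$-semigroup in a Hilbert space and $B$ is bounded. For exponentially stable, null controllable systems, Acquistapace and Gozzi showed that $V$ solves a Riccati Equation (RE) with a non-standard sign, and gave a partial uniqueness result.

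We drop both hypotheses. We find a necessary and sufficient condition for $V$ to be a classical solution of the RE, in a fixed Hilbert space and on the domains $Q_t(D(A^*))$, where $Q_t$ is the controllability operator (Theorem \ref{th:exist}). Whether or not this condition holds, $V$ is the only solution of the Hamilton--Jacobi--Bellman equation that blows up uniformly at $t=0$, among the nonnegative, weakly lower semicontinuous, locally uniformly superlinear functions vanishing at $x=0$ (Theorem \ref{th:uniq}). Hence the RE with this initial condition has at most one locally uniformly coercive solution. For selfadjoint $A$ and finitely many controls, that solution exists exactly when the spectrum of $A$ in the reachable subspace satisfies the M\"untz condition (Theorem \ref{th:sa}). Examples show that neither the blow-up nor the coercivity can be taken in the pointwise sense.
\end{abstract}

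\tableofcontents

\section{Introduction}

The minimum energy required to move a system from an equilibrium to a prescribed state appears as a rate function in large deviation problems of non-equilibrium physics. With this motivation, Acquistapace and Gozzi \cite{AG1} asked whether it can be singled out among the solutions of its Hamilton--Jacobi--Bellman (HJB) equation, and began the study of linear systems with finite horizon. We answer the question for such systems, with an arbitrary generator and a bounded control operator. We also determine when the answer can be expressed through the Riccati Equation (RE).

\subsection{The problem and the main results}

Let $X$ and $U$ be real separable Hilbert spaces, let $A$ generate a $C_0$-semigroup in $X$, and let $B\in\Lc(U,X)$. The value function is
\[
V(t,x)=\inf\Big\{\frac12\int_0^t|u(s)|^2\,ds:\ y'=Ay+Bu,\ y(0)=0,\ y(t)=x\Big\}.
\]
It is finite on the reachable space $H_t$, where it defines a Hilbert norm by $V(t,x)=\frac12\|x\|_t^2$. Formally $V(t,x)=\frac12\la R(t)x,x\ra$, where $R(t)$ is the pseudoinverse of the controllability operator $Q_t$ and
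\begin{equation}\label{eq:RE}
\frac{d}{dt}\la R(t)x,y\ra=-\la Ax,R(t)y\ra-\la R(t)x,Ay\ra-\la B^*R(t)x,B^*R(t)y\ra,
\end{equation}
with $R(0^+)=+\infty$. In problems where a state is driven to $0$, such as \cite{PZ}, the linear terms carry the opposite sign, so the usual theory does not apply here.

Assume that the semigroup is exponentially stable and that the system is null controllable at a time $T_0$. Then Theorem 4.12 of \cite{AG1} says that $V$ solves \eqref{eq:RE} for $t\ge T_0$. Theorem 4.13 there gives uniqueness among invertible solutions that have some additional regularity and are already known to agree with $V$ at a time $t_0\ge T_0$; the initial condition is not used. The later paper \cite{AG2} keeps both hypotheses and treats the algebraic equation. It proves maximality of the infinite horizon value function in a class of stationary solutions when $BB^*$ is coercive, and describes the stationary solutions in the selfadjoint commuting case.

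Our results use neither stability nor null controllability.
\begin{itemize}
\item \emph{Existence} (Theorem \ref{th:exist}). The function $V$ is a classical solution for $t>T_0$, in a fixed Hilbert space and on the domains $D_t=Q_t(D(A^*))$, if and only if $H_t$ is independent of $t>T_0$ and, for every such $t$,
\begin{equation}\label{eq:C}\tag{$\mathrm C_t$}
\lim_{h\to0^+}\frac1{\sqrt h}\,\Big\|\int_t^{t+h}e^{sA}Bw\,ds\Big\|_{t+h}=0\qquad\forall w\in U.
\end{equation}
\item \emph{Uniqueness} (Theorem \ref{th:uniq}). For every pair $(A,B)$ as above, $V$ is the only lower semicontinuous solution of the HJB equation that blows up uniformly at $t=0$. The class of solutions (Definition \ref{df:lsc}) requires superlinear growth, but its members need not be quadratic or convex. We also describe all the solutions in this class whose Legendre transform is quadratic; $V$ is the largest of them. It follows that the RE with uniform blow-up has at most one classical solution that is coercive locally uniformly in time, and the existence criterion tells when it has one (Corollary \ref{co:classical}).
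\item \emph{Spectral criteria.} If $A$ is selfadjoint and $\dim U<\infty$, the existence criterion is equivalent to a M\"untz condition on the spectrum (Theorem \ref{th:sa}). For oscillating systems with separated frequencies and one control acting on every mode, it holds for large times exactly when the frequencies have density zero (Subsection \ref{ss:osc}). Thus the RE holds for a beam and fails for a string, although neither is null controllable.
\end{itemize}

For the heat equation, uniqueness fails under the pointwise initial condition suggested in \cite[Remark 4.11]{AG1}. It also fails for solutions that are only invertible at each time (Subsection \ref{ss:heat}). We do not classify the non-coercive solutions.

Our domain $D_t$ is dense in $H_t$, but it may be smaller than the domain $D(A)\cap\Rg(Q_t)$ in \cite[Theorem 4.12]{AG1}. Some restriction is needed: on the larger set the equation can fail under the hypotheses of that theorem (Subsection \ref{ss:transport}). We compute the discrepancy and show that it vanishes for groups and for analytic semigroups.

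The passage from the RE to a Lyapunov equation by inversion is taken from \cite{AG1}. Our generalized solutions adapt those of Barron and Jensen \cite{BJ}. The use of the Legendre transform for such equations is well known in finite dimension; see \cite{ABI,RW}. Range conditions like the one in Corollary \ref{co:range} occur in the study of partial smoothing \cite{GM}. M\"untz-type conditions have long been used in parabolic control \cite{FR}, and our spectral criteria rely on inequalities of Borwein and Erd\'elyi \cite{BE} and of Ingham \cite{In}.

\subsection{Plan of the paper}

Section \ref{se:problem} fixes the setting, and Section \ref{se:lyap} contains what we need on the Lyapunov equation. Section \ref{se:ricc} defines the solutions and then treats, in this order, the dependence of $V$ on time, existence, uniqueness and the selfadjoint case. Section \ref{se:ex} presents three examples. Two elementary lemmas are proved in the Appendix.

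\section{Minimum energy problems}\label{se:problem}

\subsection{Assumptions}

The following is our only standing hypothesis.

\begin{Assumption}
$X$ and $U$ are real separable Hilbert spaces, $A$ generates a $C_0$-semigroup $e^{tA}$ in $X$, and $B\in\Lc(U,X)$.
\end{Assumption}

We write $\la\cdot,\cdot\ra$ and $|\cdot|$ in both $X$ and $U$. The range of an operator $F$ is $\Rg(F)$, and $F^{-1}$ is its pseudoinverse, which selects the preimage of least norm. The set of bounded, selfadjoint, nonnegative operators in $X$ is $\Lc_+(X)$. The letter $I$ denotes an open subinterval of $]0,\infty[$.

\subsection{General formulation}

For $p\in X$ and $u\in L^2(0,t;U)$ put
\[
f_p(s)=B^*e^{sA^*}p,\qquad L_tu=\int_0^te^{sA}Bu(s)\,ds,\qquad Q_tp=L_tf_p.
\]
The function $f_p$ is continuous on $[0,\infty[$, and
\begin{equation}\label{eq:Q}
\la Q_tp,q\ra=\int_0^t\la f_p,f_q\ra\,ds,\qquad Q_{t+h}=Q_h+e^{hA}Q_te^{hA^*}.
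\end{equation}
The control $u(t-\cdot)$ steers $0$ to $L_tu$ in time $t$. By \cite[Part IV, Theorem 2.3]{Za} we have $H_t=\Rg(L_t)=\Rg(Q_t^{1/2})$ and
\[
\|x\|_t=\min\{\|u\|_{L^2(0,t;U)}:L_tu=x\}=|Q_t^{-1/2}x|\qquad\forall x\in H_t.
\]
We set $\|x\|_t=+\infty$ outside $H_t$, and denote by $\la\cdot,\cdot\ra_t$ the inner product of $H_t$. Extending and translating controls gives
\begin{equation}\label{eq:mono}
\|x\|_{t+h}\le\|x\|_t,\qquad\|e^{hA}x\|_{t+h}\le\|x\|_t\qquad\forall h\ge0.
\end{equation}
For $G\in\Lc_+(X)$ define
\[
W_G(x)=\sup_{q\in X}\big\{\la x,q\ra-\tfrac12\la Gq,q\ra\big\}.
\]
The next lemma is standard and is proved in the Appendix.

\begin{Lemma}\label{lm:W}
Let $G\in\Lc_+(X)$.
\begin{itemize}
\item[(i)] $W_G(x)=\frac12|G^{-1/2}x|^2$ on $\Rg(G^{1/2})$, and $W_G=+\infty$ elsewhere. In particular $|x|^2\le2\|G\|W_G(x)$ whenever $W_G(x)$ is finite.
\item[(ii)] $W_G(x)=\la x,p\ra-\frac12\la Gp,p\ra+W_G(x-Gp)$ for all $x,p\in X$. Hence $\la\cdot,p\ra-W_G$ has maximum $\frac12\la Gp,p\ra$, attained only at $Gp$.
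\item[(iii)] If $D$ is dense in $X$, then $G(D)$ is dense in $\Rg(G^{1/2})$ for the norm $|G^{-1/2}\cdot|$.
\end{itemize}
\end{Lemma}

Thus $V(t,\cdot)=W_{Q_t}$ and, by homogeneity,
\begin{equation}\label{eq:dual}
\|x\|_t=\sup\{\la x,q\ra:\ \la Q_tq,q\ra\le1\}\qquad\forall x\in X.
\end{equation}
Moreover $D_t:=Q_t(D(A^*))$ is dense in $H_t$.

\section{The Lyapunov equation}\label{se:lyap}

We first compute the right-hand side of \eqref{eq:RE} for $R(t)=Q_t^{-1}$.

\begin{Lemma}\label{lm:delta}
Let $t>0$.
\begin{itemize}
\item[(i)] $D_t\subseteq D(A)$.
\item[(ii)] Let $p\in X$ and suppose that $x=Q_tp\in D(A)$. Then the limit
\[
\delta(t,x)=\lim_{h\to0^+}\frac1h\int_0^t|f_p(s+h)-f_p(s)|^2\,ds
\]
exists, and
\begin{equation}\label{eq:delta}
2\la Ax,p\ra+|B^*p|^2=|f_p(t)|^2-\delta(t,x).
\end{equation}
Both $f_p(t)$ and $\delta(t,x)$ depend on $p$ only through $x$.
\item[(iii)] $\delta(t,x)=0$ for $x\in D_t$. If the semigroup is analytic or extends to a group, then $\delta(t,x)=0$ for all $x\in D(A)\cap\Rg(Q_t)$.
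\end{itemize}
\end{Lemma}

\begin{proof}
(i) For $q\in D(A^*)$ we have $f_q'=f_{A^*q}$. If also $p\in D(A^*)$, integration by parts gives
\[
\la Q_tp,A^*q\ra=\la f_p(t),f_q(t)\ra-\la B^*p,B^*q\ra-\la Q_tA^*p,q\ra.
\]
This is bounded by a multiple of $|q|$, so $Q_tp\in D(A)$.

(ii) Let $d_h=e^{hA^*}p-p$, so that $f_{d_h}=f_p(\cdot+h)-f_p$. Expanding $\la Q_t(p+d_h),p+d_h\ra$ we find
\[
\int_h^{t+h}|f_p|^2\,ds-\int_0^t|f_p|^2\,ds=2\la e^{hA}x-x,p\ra+\la Q_td_h,d_h\ra.
\]
Divide by $h$ and let $h\to0^+$ to obtain the existence of the limit and \eqref{eq:delta}. If $Q_tk=0$, then $f_k$ vanishes on $[0,t]$, and by continuity
\[
\int_0^t|f_k(s+h)-f_k(s)|^2\,ds\le\int_t^{t+h}|f_k|^2\,ds=o(h).
\]
So replacing $p$ by $p+k$ changes neither $f_p(t)$ nor the limit.

(iii) We must show that $\la Q_td_h,d_h\ra=o(h)$. If $p\in D(A^*)$, this follows from $|d_h|=O(h)$. In general, \eqref{eq:Q} gives
\[
e^{hA}Q_td_h=(Q_{t+h}-Q_t)p-Q_hp-(e^{hA}x-x)=O(h).
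\]
For a group we deduce $Q_td_h=O(h)$, which suffices because $d_h\to0$. For an analytic semigroup we have $|e^{sA^*}d_h|\le C\min(1,h/s)|p|$ for $0<s\le t$ and $h\le1$. Hence the seminorms $p\mapsto h^{-1/2}\la Q_td_h,d_h\ra^{1/2}$ are uniformly bounded on the unit ball of $X$. They tend to $0$ on the dense set $D(A^*)$, and therefore everywhere.
\end{proof}

\begin{Definition}
A map $G:I\to\Lc_+(X)$ is a \emph{mild solution} of the Lyapunov equation $G'=AG+GA^*+BB^*$ if
\begin{equation}\label{eq:mild}
G(t)=Q_{t-s}+e^{(t-s)A}G(s)e^{(t-s)A^*}\qquad\forall s,t\in I,\ s<t.
\end{equation}
\end{Definition}

\begin{Proposition}\label{pr:lyap}
\begin{itemize}
\item[(i)] A mild solution is strongly continuous, and for $p\in D(A^*)$
\[
\frac d{dt}\la G(t)p,p\ra=2\la G(t)p,A^*p\ra+|B^*p|^2.
\]
\item[(ii)] The mild solutions on $]0,b[$, $0<b\le\infty$, are the maps $G(t)=Q_t+\Sigma(t)$ with
\begin{equation}\label{eq:Sigma}
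\Sigma(t)\in\Lc_+(X),\qquad\Sigma(t)=e^{(t-s)A}\Sigma(s)e^{(t-s)A^*}\quad\text{for }0<s<t<b.
\end{equation}
\end{itemize}
\end{Proposition}

\begin{proof}
Strong continuity is clear from \eqref{eq:mild}. The formula in (i) follows by differentiating \eqref{eq:mild}, using Lemma \ref{lm:delta} for the term $Q_{t-s}$. By \eqref{eq:Q}, the identity in \eqref{eq:Sigma} for $\Sigma(t)=G(t)-Q_t$ is equivalent to \eqref{eq:mild}. Finally \eqref{eq:mild} gives $G(t)\ge Q_{t-s}$, and letting $s\to0^+$ we get $\Sigma(t)\ge0$.
\end{proof}

\section{The Riccati equation}\label{se:ricc}

\subsection{The space $H$ and the notions of solution}

As in \cite{AG1}, we represent the unknown by bounded operators in a smaller space. Let $H$ be a Hilbert space continuously embedded in $X$, and let $j:H\to X$ be the inclusion. The relation $R(t)x=p$ then becomes $P(t)x=j^*p$.

\begin{Definition}\label{df:classical}
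A strongly continuous map $P:I\to\Lc_+(H)$ is a \emph{classical solution} of the RE if
\begin{equation}\label{eq:classical}
\frac d{d\tau}\la P(\tau)x,x\ra_H\Big|_{\tau=t}=-2\la x,A^*p\ra-|B^*p|^2
\end{equation}
whenever $t\in I$, $x\in H$, $p\in D(A^*)$ and $P(t)x=j^*p$. It is \emph{coercive} if on each compact subset of $I$ we have $P(t)\ge c\,\Id$ for some $c>0$. We set $v_P(t,x)=\frac12\la P(t)x,x\ra_H$ for $x\in H$, and $v_P(t,x)=+\infty$ otherwise.
\end{Definition}

The version with two vectors, as in \eqref{eq:RE}, follows by polarization. The next definition concerns the HJB equation
\[
\partial_tv+\la x,A^*\nabla v\ra+\tfrac12|B^*\nabla v|^2=0,
\]
and allows the set where the solution is finite to vary with time.

\begin{Definition}\label{df:lsc}
A function $v:I\times X\to[0,+\infty]$ with $v(\cdot,0)=0$ is a \emph{lower semicontinuous (lsc) solution} if it has the following properties.
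\begin{itemize}
\item[(a)] $v(t,x)\le\liminf_nv(t_n,x_n)$ whenever $t_n\to t$ in $I$ and $x_n\rightharpoonup x$ weakly in $X$.
\item[(b)] $v(t,x)/|x|\to+\infty$ as $|x|\to\infty$, uniformly for $t$ in compact subsets of $I$.
\item[(c)] Let $J\subseteq I$ be an open interval, $\psi\in C^1(J)$ and $q\in C^1(J;X)$ with values in $D(A^*)$. If $v(t,x)-\la q(t),x\ra-\psi(t)$ attains its minimum over $J\times X$ at $(t_0,x_0)$, then
\[
\psi'(t_0)+\la q'(t_0)+A^*q(t_0),x_0\ra+\tfrac12|B^*q(t_0)|^2=0.
\]
\end{itemize}
\end{Definition}

We interpret $R(0^+)=+\infty$ as the \emph{uniform blow-up} condition
\begin{equation}\label{eq:IC}
\lim_{t\to0^+}\ \inf_{|x|\ge\eps}\frac{v(t,x)}{|x|}=+\infty\qquad\forall\eps>0.
\end{equation}
For $v=v_P$ it means that $\la P(t)x,x\ra_H\ge c(t)|x|^2$ on $H$, with $c(t)\to+\infty$ as $t\to0^+$.

\subsection{Properties of the value function}

For the value function, the RE at a time $t$ and a point $x\in D(A)\cap\Rg(Q_t)$ reads
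\begin{equation}\label{eq:REV}
\frac d{d\tau}\|x\|_\tau^2\Big|_{\tau=t}=-2\la Ax,Q_t^{-1}x\ra-|B^*Q_t^{-1}x|^2.
\end{equation}
Differentiability at $t$ includes finiteness near $t$.

\begin{Proposition}\label{pr:exp}
Let $t>0$, $p\in X$, $x=Q_tp$ and $\rho(\tau)=\|(Q_\tau-Q_t)p\|_\tau$.
\begin{itemize}
\item[(i)] For all $\tau>0$, with the value $+\infty$ allowed,
\begin{equation}\label{eq:exp}
\|x\|_\tau^2=\|x\|_t^2-\int_t^\tau|f_p(s)|^2\,ds+\rho(\tau)^2.
\end{equation}
\item[(ii)] $V(\cdot,x)$ is differentiable at $t$ if and only if $\rho(\tau)^2=o(|\tau-t|)$. In that case the left-hand side of \eqref{eq:REV} equals $-|f_p(t)|^2$.
\item[(iii)] If $x\in D(A)$, then \eqref{eq:REV} holds if and only if $V(\cdot,x)$ is differentiable at $t$ and $\delta(t,x)=0$.
\end{itemize}
\end{Proposition}

\begin{proof}
Statement (i) is Lemma \ref{lm:W}(ii) with $G=Q_\tau$, since $\|x\|_t^2=\la Q_tp,p\ra$. The function $\rho^2$ is nonnegative and vanishes at $t$, so its derivative at $t$ can only be $0$. This gives (ii). By Lemma \ref{lm:delta}(ii), the right-hand side of \eqref{eq:REV} equals $\delta(t,x)-|f_p(t)|^2$, and (iii) follows.
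\end{proof}

\subsection{When the value function solves the Riccati equation}

\begin{Theorem}\label{th:exist}
\begin{itemize}
\item[(i)] Let $t>0$. Equation \eqref{eq:REV}, with the derivative taken from the right, holds for all $x\in D_t$ if and only if \eqref{eq:C} holds. If \eqref{eq:C} holds at one time, it holds at all later times.
\item[(ii)] Let $T_0\ge0$. The following are equivalent:
\begin{itemize}
\item[(a)] $V=v_{P_V}$ on $]T_0,\infty[\,\times X$ for a classical solution $P_V$ in some space $H$;
\item[(b)] $H_t$ is independent of $t>T_0$, and \eqref{eq:C} holds for all $t>T_0$.
\end{itemize}
\item[(iii)] Assume (b). Then $H$ can be taken to be $H_t$ with any equivalent Hilbert norm, and $P_V$ is coercive. For $t>T_0$ and $x\in D(A)\cap\Rg(Q_t)$, equation \eqref{eq:REV} holds if and only if $\delta(t,x)=0$. In particular it holds on $D_t$, and for groups and analytic semigroups it holds on all of $D(A)\cap\Rg(Q_t)$.
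\end{itemize}
\end{Theorem}

\begin{proof}
(i) Put
\[
\kappa_t(h,w)=\Big\|\int_t^{t+h}e^{sA}Bw\,ds\Big\|_{t+h}.
\]
By \eqref{eq:mono} this is nonincreasing in $t$, which proves the last assertion of (i). It is a seminorm in $w$, bounded by $\sqrt h\,|w|$. Hence
\[
U_t=\{w\in U:\ \kappa_t(h,w)=o(\sqrt h)\text{ as }h\to0^+\}
\]
is a closed subspace of $U$. Clearly it contains $\ker(e^{tA}B)$.

Let $p\in X$ and let $\rho$ be as in Proposition \ref{pr:exp}. Since $(Q_{t+h}-Q_t)p=\int_t^{t+h}e^{sA}Bf_p(s)\,ds$, we have
\begin{equation}\label{eq:right}
|\rho(t+h)-\kappa_t(h,f_p(t))|\le\|f_p-f_p(t)\|_{L^2(t,t+h;U)}=o(\sqrt h).
\end{equation}
If $p\in D(A^*)$ and $x=Q_tp$, the right-hand side of \eqref{eq:REV} is $-|f_p(t)|^2$. By \eqref{eq:exp} and \eqref{eq:right}, it is the right derivative of $\|x\|_\tau^2$ if and only if $f_p(t)\in U_t$. The vectors $f_p(t)=(e^{tA}B)^*p$, with $p\in D(A^*)$, are dense in $[\ker(e^{tA}B)]^\perp$. So they all lie in $U_t$ if and only if $U_t=U$, which is \eqref{eq:C}.

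(ii) and (iii). Suppose that $V(t,\cdot)=v_P(t,\cdot)$ for some $P(t)\in\Lc_+(H)$. Then $H_t=H$ and $\la P(t)x,y\ra_H=\la x,y\ra_t$. Since $\la Q_tp,y\ra_t=\la p,y\ra$ for $y\in H_t$, the relation $P(t)x=j^*p$ is equivalent to $x=Q_tp$. Consequently, by Lemma \ref{lm:delta}, if $V=v_P$ on an interval then \eqref{eq:classical} says exactly that \eqref{eq:REV} holds on $D_t$. In view of (i), (a) implies (b).

Assume now (b). By the closed graph theorem the norms $\|\cdot\|_t$, $t>T_0$, are equivalent. Fix $T_0<s<t$ and $C$ with $\|\cdot\|_s\le C\|\cdot\|_t$. Let $p\in X$ and $w=f_p(t)$. By \eqref{eq:right}, $\rho(t+h)=o(\sqrt h)$. For $0<h<t-s$, using \eqref{eq:mono} and the continuity of $f_p$, we get
\begin{align*}
\rho(t-h)&\le C\,\Big\|\int_{t-h}^te^{rA}Bf_p(r)\,dr\Big\|_t\le C\kappa_{t-h}(h,w)+o(\sqrt h)\\
&\le C\kappa_s(h,w)+o(\sqrt h)=o(\sqrt h).
\end{align*}
Thus $V(\cdot,x)$ is differentiable at $t$ for every $x\in\Rg(Q_t)$. The claims on \eqref{eq:REV} in (iii) now follow from Proposition \ref{pr:exp}(iii) and Lemma \ref{lm:delta}(iii).

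Let $H$ be the common space $H_t$ with an equivalent Hilbert norm, and define $P_V$ by $\la P_V(t)x,y\ra_H=\la x,y\ra_t$. Since $P_V$ is nonincreasing, it is bounded above and below by positive constants on compact intervals. The map $\tau\mapsto\la P_V(\tau)x,x\ra_H$ is continuous at $t$ for $x$ in the dense set $\Rg(Q_t)$, hence for all $x\in H$. The inequality
\begin{equation}\label{eq:pos}
\|Fx\|_H^2\le\|F\|\,\la Fx,x\ra_H\qquad\forall F\in\Lc_+(H),
\end{equation}
applied to $F=\pm(P_V(\tau)-P_V(t))$, shows that $P_V$ is strongly continuous. So $P_V$ is a coercive classical solution.
\end{proof}

Null controllability at $T_0$ means that $\Rg(e^{T_0A})\subseteq H_{T_0}$. It is enough that the states in $\Rg(B)$ can be driven to $0$.

\begin{Corollary}\label{co:range}
Let $T_0>0$ and assume that
\begin{equation}\label{eq:range}
\Rg(e^{T_0A}B)\subseteq H_{T_0}.
\end{equation}
Then $H_t=H_{T_0}$ and \eqref{eq:C} holds for all $t\ge T_0$. If $BB^*$ commutes with the semigroup, \eqref{eq:range} holds for every $T_0>0$.
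\end{Corollary}

\begin{proof}
By the closed graph theorem and \eqref{eq:dual}, condition \eqref{eq:range} is equivalent to the existence of $c>0$ with
\begin{equation}\label{eq:obs}
|f_p(T_0)|^2\le c\int_0^{T_0}|f_p(s)|^2\,ds\qquad\forall p\in X.
\end{equation}
Replacing $p$ by $e^{(s-T_0)A^*}p$ gives
\[
\frac d{ds}\la Q_sp,p\ra=|f_p(s)|^2\le c\,\la Q_sp,p\ra\qquad\forall s\ge T_0.
\]
Hence $Q_{T_0}\le Q_t\le e^{c(t-T_0)}Q_{T_0}$, and $H_t=H_{T_0}$ by \eqref{eq:dual}. The same bound on $f_p(s)$, together with \eqref{eq:dual}, yields $\kappa_t(h,w)\le\sqrt c\,h|w|$.

In the commuting case $(BB^*)^{1/2}$ commutes with $e^{sA^*}$. Since $|f_p(s)|=|(BB^*)^{1/2}e^{sA^*}p|$, we get $|f_p(T_0)|\le\|e^{(T_0-s)A}\|\,|f_p(s)|$ for $s\le T_0$, and \eqref{eq:obs} follows.
\end{proof}

Condition \eqref{eq:range} is not necessary; see Subsection \ref{ss:osc}.

\subsection{The uniqueness result}

We first exhibit two families of lsc solutions.

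\begin{Proposition}\label{pr:lsc}
\begin{itemize}
\item[(i)] If $P$ is a coercive classical solution, then $v_P$ is an lsc solution.
\item[(ii)] If $G$ is a mild solution of the Lyapunov equation, then $(t,x)\mapsto W_{G(t)}(x)$ is an lsc solution.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Property (b) follows from coercivity and the continuity of $j$. For (a), we may assume that $v_P(t_n,x_n)$ is bounded. Then $x_n$ is bounded in $H$, so $x\in H$ and $x_n\rightharpoonup x$ in $H$. By strong continuity,
\[
v_P(t_n,x_n)\ge\la x_n,P(t_n)x\ra_H-v_P(t_n,x)\longrightarrow v_P(t,x).
\]
In (c), minimality with respect to $x$ gives $x_0\in H$ and $P(t_0)x_0=j^*q(t_0)$. So \eqref{eq:classical} applies. Minimality with respect to $t$ gives $\partial_tv_P(t_0,x_0)=\la q'(t_0),x_0\ra+\psi'(t_0)$, and the required identity follows.

(ii) The function is a supremum of functions that are jointly continuous when $X$ has the weak topology, so (a) holds. Property (b) follows from Lemma \ref{lm:W}(i), because $G$ is locally bounded. In (c), write $q_0=q(t_0)$ and $g(t)=\frac12\la G(t)q(t),q(t)\ra$. By Lemma \ref{lm:W}(ii), $x_0=G(t_0)q_0$ and $g+\psi$ has a maximum at $t_0$. Moreover
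\[
g(t)=\tfrac12\la G(t)q_0,q_0\ra+\la G(t)q_0,q(t)-q_0\ra+O(|t-t_0|^2).
\]
By Proposition \ref{pr:lyap}(i), $g'(t_0)=\la x_0,A^*q_0+q'(t_0)\ra+\frac12|B^*q_0|^2$. The identity in (c) is thus $g'(t_0)+\psi'(t_0)=0$.
\end{proof}

We need a one-dimensional case of the principle behind \cite{BJ}. Its proof is in the Appendix.

\begin{Lemma}\label{lm:1d}
Let $\phi$ be a real upper semicontinuous function on an open interval. Suppose that $\eta'(t_0)=0$ whenever $\eta$ is of class $C^1$ and $\phi-\eta$ has a local maximum at $t_0$. Then $\phi$ is constant.
\end{Lemma}

\begin{Theorem}\label{th:uniq}
Let $0<b\le\infty$.
\begin{itemize}
\item[(i)] $V$ is an lsc solution on $]0,b[$ satisfying \eqref{eq:IC}, and it is the only one.
\item[(ii)] Let $v$ be an lsc solution on $I$ with $v(s,\cdot)=W_{G(s)}$ for some $s\in I$ and $G(s)\in\Lc_+(X)$. Then $v(t,\cdot)=W_{G(t)}$ for all $t>s$ in $I$, where $G(t)$ is given by \eqref{eq:mild}.
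\item[(iii)] Let $G:\,]0,b[\,\to\Lc_+(X)$. Then $W_{G(t)}$ is an lsc solution if and only if $G(t)=Q_t+\Sigma(t)$ with $\Sigma$ as in \eqref{eq:Sigma}. All these solutions are bounded above by $V$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let $v$ be an lsc solution on $I$ and put
\[
v^*(t,p)=\sup_{x\in X}\{\la p,x\ra-v(t,x)\}\ge0.
\]
By (b), if $t$ stays in a compact set and $p$ in a bounded set, the supremum can be restricted to a fixed ball. Hence $v^*(t,\cdot)$ is finite and locally Lipschitz. By (a) and weak compactness, the supremum is attained and $v^*$ is upper semicontinuous on $I\times X$.

\emph{Step 1.} We claim that
\begin{equation}\label{eq:key}
v^*(t,p)=v^*(s,e^{(t-s)A^*}p)+\tfrac12\la Q_{t-s}p,p\ra\qquad\forall p\in X,\quad\forall s<t\text{ in }I.
\end{equation}
Fix $T\in I$ and $p\in D(A^*)$. For $t\in I$ with $t<T$ set
\[
q(t)=e^{(T-t)A^*}p,\qquad\theta(t)=\tfrac12\la Q_{T-t}p,p\ra,\qquad\phi(t)=v^*(t,q(t))+\theta(t).
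\]
Then $q'=-A^*q$, $\theta'=-\frac12|B^*q|^2$, and $\phi$ is upper semicontinuous. Suppose that $\eta$ is $C^1$ and that $\phi-\eta$ has a local maximum at $t_0$. Let $x_0$ attain the supremum defining $v^*(t_0,q(t_0))$. For $t$ near $t_0$ and all $x\in X$,
\[
v(t,x)-\la q(t),x\ra-\theta(t)+\eta(t)\ \ge\ \eta(t)-\phi(t)\ \ge\ \eta(t_0)-\phi(t_0),
\]
with equality at $(t_0,x_0)$. Property (c) with $\psi=\theta-\eta$ gives $\eta'(t_0)=0$. By Lemma \ref{lm:1d}, $\phi(s)=\phi(t)$ for $s<t<T$. Now keep $s,t$ fixed and let $T\to t^+$. The continuity of $v^*$ in its second variable gives \eqref{eq:key} for $p\in D(A^*)$, and then for all $p\in X$.

\emph{Step 2.} Suppose that, for some $t$ and some $G\in\Lc_+(X)$, we have $v^*(t,p)=\frac12\la Gp,p\ra$ for all $p$. We claim that $v(t,\cdot)=W_G$.

The inequality $v(t,\cdot)\ge W_G$ follows from the definitions. Given $p$, let $x$ attain the supremum defining $v^*(t,p)$. Then
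\[
W_G(x)\le v(t,x)=\la p,x\ra-\tfrac12\la Gp,p\ra.
\]
By Lemma \ref{lm:W}(ii), $x=Gp$ and equality holds. So $v(t,\cdot)=W_G$ on $\Rg(G)$. By Lemma \ref{lm:W}(iii) and property (a), $v(t,\cdot)\le W_G$ on $\Rg(G^{1/2})$. Outside this set $W_G=+\infty$, and the claim follows.

\emph{Step 3.} By Proposition \ref{pr:lsc}(ii), $V$ is an lsc solution. It satisfies \eqref{eq:IC} by Lemma \ref{lm:W}(i), since $\|Q_t\|\to0$ as $t\to0^+$. Conversely, let $v$ satisfy \eqref{eq:IC}, and let $K,\eps>0$. For small $s$ we have $v(s,x)\ge K|x|$ when $|x|\ge\eps$, and hence $0\le v^*(s,q)\le K\eps$ when $|q|\le K$. Letting $s\to0^+$ in \eqref{eq:key}, we find $v^*(t,p)=\frac12\la Q_tp,p\ra$. By Step 2, $v=V$. This proves (i).

If $v(s,\cdot)=W_{G(s)}$, then $v^*(s,p)=\frac12\la G(s)p,p\ra$ by Lemma \ref{lm:W}(ii). So (ii) follows from \eqref{eq:key} and Step 2. For the same reason, if $W_{G(t)}$ is an lsc solution, then \eqref{eq:key} reduces to \eqref{eq:mild}. Statement (iii) now follows from Propositions \ref{pr:lyap}(ii) and \ref{pr:lsc}(ii), and from the fact that $G\ge Q_t$ implies $W_G\le W_{Q_t}$.
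\end{proof}

\begin{Corollary}\label{co:classical}
\begin{itemize}
\item[(i)] Every coercive classical solution $P$ on $]0,\infty[$ with uniform blow-up satisfies $v_P=V$. Such a solution exists, in some space $H$, if and only if $H_t$ is independent of $t>0$ and \eqref{eq:C} holds for all $t>0$.
\item[(ii)] If $P$ is a coercive classical solution on $I$, then $G(t)=jP(t)^{-1}j^*$ satisfies \eqref{eq:mild}.
\item[(iii)] Let $P$ and $S$ be classical solutions on $I$ in the same space $H$, with $P(t_0)=S(t_0)$. Assume that $P$ is coercive, and that $S$ is either coercive or continuous in the operator norm. Then $P(t)=S(t)$ for $t\ge t_0$. If both are coercive and every $e^{tA}$ is injective, they agree on $I$.
\end{itemize}
\end{Corollary}

\begin{proof}
Statement (i) combines Proposition \ref{pr:lsc}(i) with Theorems \ref{th:uniq} and \ref{th:exist}. Statement (ii) is \eqref{eq:key}, since $v_P^*(t,p)=\frac12\la P(t)^{-1}j^*p,j^*p\ra_H$.

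For (iii), note that $G(t)$ determines $P(t)$, because $j$ is injective and $j^*$ has dense range. If both solutions are coercive, the difference $\Delta$ of the corresponding maps $G$ satisfies $\Delta(t)=e^{(t-s)A}\Delta(s)e^{(t-s)A^*}$ for $s<t$. So it vanishes after $t_0$. It also vanishes before $t_0$ when the operators $e^{rA}$ are injective, since then their adjoints have dense range.

If $S$ is norm continuous, let $t_1$ be the supremum of the $t$ such that $P=S$ on $[t_0,t]$. If $t_1\in I$, then $S(t_1)=P(t_1)$, so $S$ is coercive near $t_1$. By the previous case $P=S$ slightly beyond $t_1$, a contradiction.
\end{proof}

\begin{Remark}
In \cite{AG1} the space is $H=\Rg(Q_\infty^{1/2})$, for which $j^*=Q_\infty$. Let $S$ be nonnegative and satisfy hypotheses (i), (ii) and (iv) of \cite[Theorem 4.13]{AG1}. The first, strong continuity of $S$ and $S^{-1}$, gives coercivity. The other two say that, if $S(t)x=Q_\infty p$ with $p\in D(A^*)$, then $x\in D(A)$ and the RE holds with $p$ replaced by its projection on the closure of $H$ in $X$. That closure is invariant under the semigroup, so it contains $Ax$; it also contains $\Rg(B)$. Hence \eqref{eq:classical} holds, and Corollary \ref{co:classical} applies to $S$. Hypothesis (iii) of that theorem, a bound on difference quotients, is not needed.

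The conclusion in \cite{AG1} is also stated for $t<t_0$. In our class that part can fail when the semigroup is not injective; see Subsection \ref{ss:transport}.
\end{Remark}

\subsection{The selfadjoint case}

Let $A$ be selfadjoint; we do not assume that it commutes with $BB^*$. The closed span $X_0$ of the vectors $e^{sA}Bw$, with $s\ge0$ and $w\in U$, reduces $A$. Let $\sigma_0$ be the spectrum of $A$ in $X_0$. The M\"untz condition is
\begin{equation}\label{eq:M}\tag{M}
\sum_{\lambda\in\sigma_0}\frac1{1+|\lambda|}<\infty,
\end{equation}
where each point is counted once. It forces $\sigma_0$ to have no finite accumulation point.

We use the following inequality from \cite{BE}. Let $0=\nu_0<\nu_1<\dots$ with $\sum_{i\ge1}1/\nu_i<\infty$, and let $\alpha>0$. Then there is $c$ such that
\begin{equation}\label{eq:BE}
\sup_{[0,\varrho]}|g|\le c\,\sup_E|g|
\end{equation}
for every finite real linear combination $g$ of the powers $z^{\nu_i}$, every $\varrho\in\,]0,1[$, and every $E\subseteq[\varrho,1]$ of measure at least $\alpha$.

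\begin{Theorem}\label{th:sa}
Let $A$ be selfadjoint.
\begin{itemize}
\item[(i)] If \eqref{eq:M} holds, then \eqref{eq:range} holds for every $T_0>0$. Hence $V$ is given by a coercive classical solution on $]0,\infty[$, and \eqref{eq:REV} holds for all $t>0$ and $x\in D(A)\cap\Rg(Q_t)$.
\item[(ii)] If \eqref{eq:M} fails and $\dim U<\infty$, then \eqref{eq:C} fails for every $t>0$. Hence for every $t>0$ equation \eqref{eq:REV} fails at some $x\in D_t$.
\item[(iii)] If \eqref{eq:M} fails and $\dim U=1$, then for all $t>0$ and all nonzero $x\in\Rg(Q_t)$
\[
V(\tau,x)=+\infty\quad\text{for }\tau<t,\qquad V(\tau,x)=V(t,x)\quad\text{for }\tau\ge t.
\]
Hence \eqref{eq:REV} holds only at $x=0$.
\end{itemize}
\end{Theorem}

\begin{proof}
Fix $\omega\ge0$ with $A\le\omega-1$.

(i) We prove \eqref{eq:obs}. The function $f_p$ depends only on the projection of $p$ on $X_0$, and by \eqref{eq:M} the eigenvectors span a dense subspace of $X_0$. So we may assume that $p$ is a finite sum of eigenvectors in $X_0$. For $w\in U$ we then have
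\[
e^{-\omega s}\la f_p(s),w\ra=g(e^{-s}),
\]
where $g$ is a linear combination of the powers $z^{\omega-\lambda}$, $\lambda\in\sigma_0$. By \eqref{eq:M} these exponents belong to a sequence for which \eqref{eq:BE} holds. Take $\varrho=e^{-T_0}$ and
\[
E=\Big\{z\in[\varrho,1]:\ g(z)^2\le\frac2{1-\varrho}\int_\varrho^1g^2\Big\}.
\]
By Chebyshev's inequality, $E$ has measure at least $(1-\varrho)/2$. Hence
\[
e^{-2\omega T_0}\la f_p(T_0),w\ra^2=g(\varrho)^2\le\frac{2c^2}{1-\varrho}\int_\varrho^1g^2\le\frac{2c^2}{1-\varrho}\int_0^{T_0}\la f_p(s),w\ra^2\,ds,
\]
with $c$ independent of $p$ and $w$. Summing over an orthonormal basis of $U$ gives \eqref{eq:obs}. The remaining claims follow from Corollary \ref{co:range} and Theorem \ref{th:exist}, since the semigroup is analytic.

For (ii) and (iii) we use the following observation.
\begin{itemize}
\item[$(*)$] Let $\Phi\not\equiv0$ be entire, real on $\R$ and bounded on $\{\operatorname{Re}z<\omega\}$. If $\Phi(A)B=0$, then \eqref{eq:M} holds.
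\end{itemize}
Indeed, $\Phi(A)$ commutes with the semigroup, so it vanishes on $X_0$. By the spectral theorem $\Phi=0$ on $\sigma_0$. The Blaschke condition for the half-plane then gives $\sum_{\lambda\in\sigma_0}(\omega-\lambda)/(1+(\omega-\lambda)^2)<\infty$. This is \eqref{eq:M}, because $\omega-\lambda\ge1$.

(ii) Assume \eqref{eq:C} for some $t$, and let $w_1,\dots,w_m$ be an orthonormal basis of $U$. Write $T=t+h$. By \eqref{eq:C} there are controls $r_k\in L^2(0,T;U)$ of norm $o(\sqrt h)$ such that $u_k=\mathbf 1_{[t,T]}w_k-r_k$ satisfies $L_Tu_k=0$. Define an $m\times m$ matrix $F(z)$ by
\[
F_{ik}(z)=\int_0^Te^{zs}\la u_k(s),w_i\ra\,ds.
\]
Its entries are entire, real on $\R$ and bounded on $\{\operatorname{Re}z<\omega\}$. We have
\[
\int_t^Te^{(s-T)/h}\,ds=(1-e^{-1})h,\qquad\int_0^Te^{(s-T)/h}|r_k(s)|\,ds\le\sqrt{h/2}\,\|r_k\|_{L^2}=o(h).
\]
Hence $h^{-1}e^{-T/h}F(1/h)\to(1-e^{-1})\Id$ as $h\to0^+$. Fix $h$ so small that this matrix is invertible. Then $\Phi=\det F\not\equiv0$.

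The equations $L_Tu_k=0$ read $\sum_iF_{ik}(A)Bw_i=0$. The operators $F_{ik}(A)$ commute, so multiplication by the adjugate matrix gives $\Phi(A)Bw_i=0$ for all $i$. By $(*)$, condition \eqref{eq:M} holds.

(iii) Let $U=\R$. If $L_Tu=0$, then $\Phi(z)=\int_0^Te^{zs}u(s)\,ds$ satisfies $\Phi(A)B=0$. By $(*)$ we get $\Phi\equiv0$, so $u=0$. Thus every $L_T$ is injective.

Let $x=Q_tp\neq0$. For $\tau\ge t$ the only $u$ with $L_\tau u=x$ is $\mathbf 1_{[0,t]}f_p$, so $V(\tau,x)=V(t,x)$. If $x\in H_\tau$ for some $\tau<t$, the injectivity of $L_t$ forces $f_p=0$ on $]\tau,t[$. Since $f_p$ is analytic on $]0,\infty[$, it vanishes identically. Then $x=0$, a contradiction.
\end{proof}

\section{Examples}\label{se:ex}

Our non-uniqueness examples are rank-one perturbations of the value function.

\begin{Lemma}\label{lm:rank}
Suppose that $V=v_{P_V}$ on $I\times X$, where $P_V:I\to\Lc_+(H)$ is coercive and of class $C^1$ in the operator norm. Let $\xi\in C^1(I;H)$ satisfy $\xi(t)=e^{(t-s)A}\xi(s)$ for $s<t$. Then
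\begin{equation}\label{eq:rank}
\la P(t)x,x\ra_H=\min_{c\in\R}\big\{c^2+\|x-c\,\xi(t)\|_t^2\big\}=\|x\|_t^2-\frac{\la x,\xi(t)\ra_t^2}{1+\|\xi(t)\|_t^2}
\end{equation}
defines a coercive classical solution on $I$.
\end{Lemma}

\begin{proof}
The last expression shows that $P$ is $C^1$ and that $P(t)\ge P_V(t)/(1+\|\xi(t)\|_t^2)$. The middle one gives $v_P^*(t,p)=\frac12\la G(t)p,p\ra$, where $G(t)=Q_t+\la\cdot,\xi(t)\ra\xi(t)$ satisfies \eqref{eq:mild}. Let $P(t)x=j^*p$ with $p\in D(A^*)$. Then
\[
\la P(\tau)x,x\ra_H+\la G(\tau)p,p\ra\ge2\la x,p\ra\qquad\forall\tau\in I,
\]
with equality at $\tau=t$. So the derivative of the left-hand side vanishes at $t$, and Proposition \ref{pr:lyap}(i) yields \eqref{eq:classical}.
\end{proof}

\subsection{Transport equation}\label{ss:transport}

Let $X=U=L^2(0,1)$, $B=\Id$ and $Ax=-x'$, with $D(A)=\{x\in H^1(0,1):x(0)=0\}$. The semigroup is the right shift, and it vanishes for $t\ge1$. So the system is exponentially stable and null controllable at $T_0=1$. The operator $Q_t$ multiplies by $\min(\sigma,t)$, where $\sigma$ is the space variable. Hence $V$ does not depend on $t$ for $t\ge1$.

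Take $t>1$ and $x(\sigma)=\sigma$. Then $x\in D(A)\cap\Rg(Q_t)$, with $Ax=-1$ and $Q_t^{-1}x=1$. The left-hand side of \eqref{eq:REV} is $0$, while the right-hand side is $2-1=1$. Thus $\delta(t,x)=1$, and the domain stated in \cite[Theorem 4.12]{AG1} is too large in general. By Corollary \ref{co:range} and Theorem \ref{th:exist}, the equation does hold on $D_t$.

Next apply Lemma \ref{lm:rank} on $]1,\infty[$ with $\xi(t)=e^{(t-1)A}\zeta$, where $0\ne\zeta\in C_c^\infty(0,1)$. We obtain a coercive classical solution that equals $P_V$ for $t\ge2$ but not for $t$ close to $1$. So injectivity cannot be omitted in Corollary \ref{co:classical}(iii).

\subsection{Strings and beams}\label{ss:osc}

Let $X$ be the complex space $\ell^2$, regarded as a real Hilbert space, and let $U=\R$. Set
\[
(Ax)_n=(i\mu_n-\beta)x_n,\qquad(Bw)_n=b_nw,\qquad n\ge1.
\]
Here $\beta\ge0$, the $b_n$ are real, nonzero and square summable, and for some $\gamma>0$ we have $\mu_1\ge\gamma$ and $\mu_{n+1}-\mu_n\ge\gamma$. Let $N(r)$ be the number of indices with $\mu_n\le r$.

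\begin{Proposition}
In this example $H_t$ is independent of $t>2\pi/\gamma$, and \eqref{eq:range} fails for every $T_0$. If $N(r)/r\to0$ as $r\to\infty$, then \eqref{eq:REV} holds for all $t>2\pi/\gamma$ and $x\in D(A)\cap\Rg(Q_t)$. Otherwise, for every $t>0$ it fails at some $x\in D_t$.
\end{Proposition}

\begin{proof}
We have $f_p(s)=e^{-\beta s}\operatorname{Re}\sum_nb_np_ne^{-i\mu_ns}$. By Ingham's inequalities \cite{In}, if real frequencies $\nu_k$ are at mutual distance at least $\gamma$ and $t>2\pi/\gamma$, then $\int_0^t|\sum_ka_ke^{i\nu_ks}|^2ds$ lies between two positive multiples of $\sum_k|a_k|^2$. Apply this to the frequencies $\pm\mu_n$ and use \eqref{eq:dual}. For $t>2\pi/\gamma$ we obtain
\[
\la Q_tp,p\ra\asymp\sum_nb_n^2|p_n|^2,\qquad\|x\|_t^2\asymp\sum_nb_n^{-2}|x_n|^2.
\]
By monotonicity, the constants are locally uniform in $t$. So $H_t$ is constant for these $t$. No vector $e^{sA}B1$ belongs to this space, and therefore \eqref{eq:range} fails for every $T_0$.

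For fixed $t>2\pi/\gamma$ and $0<h\le1$ we get
\[
\kappa_t(h,1)^2\asymp\sum_n\Big|\int_0^he^{(i\mu_n-\beta)s}\,ds\Big|^2.
\]
Each integral has modulus at most $2\min(h,1/\mu_n)$. When $\mu_n\le1/h$, its real part is at least $he^{-\beta}\cos1$. Hence, with positive constants $c$ and $C$,
\[
c\,h^2N(1/h)\le\kappa_t(h,1)^2\le C\sum_n\min(h^2,\mu_n^{-2})=2C\int_{1/h}^\infty\frac{N(r)}{r^3}\,dr.
\]
So \eqref{eq:C} holds if and only if $N(r)=o(r)$. If it fails for all $t>2\pi/\gamma$, it fails at all earlier times too. Since $A$ generates a group, Theorem \ref{th:exist} gives the conclusion.
\end{proof}

The frequencies $\mu_n=n^2$ of a hinged beam fall in the first case, and the frequencies $\mu_n=n$ of a string fall in the second. For $\beta>0$ both systems are exponentially stable.

\subsection{Heat equation}\label{ss:heat}

Let $A$ be the Dirichlet Laplacian in $X=L^2(0,\pi)$, with orthonormal eigenvectors $Ae_n=-n^2e_n$. Theorem \ref{th:sa}(i) applies to every bounded $B$. This includes $Bw=w\sum_ne^{-n^3}e_n$, for which the system is not null controllable at any time $T$: the inequality $|e^{TA}p|^2\le c\la Q_Tp,p\ra$ fails for $p=e_n$ and large $n$. By contrast, consider a rectangle with simple Dirichlet spectrum and one control acting on every mode. There \eqref{eq:M} fails, because $\sum_{m,n\ge1}(m^2+n^2)^{-1}=\infty$, and Theorem \ref{th:sa}(iii) applies.

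We return to the interval and take $U=X$, $B=\Id$, to test the hypotheses of Corollary \ref{co:classical}(i). Here $H=H_0^1(0,\pi)$ and
\[
\la x,y\ra_t=\sum_nm_n(t)x_ny_n,\qquad m_n(t)=\frac{2n^2}{1-e^{-2n^2t}},
\]
so $P_V$ is $C^1$ in norm on $]0,\infty[$. For $a\ge0$ put
\[
\xi(t)=\sum_ne^{-n^2(t-a)}e_n,\qquad t>a.
\]
Let $P_a$ be given by \eqref{eq:rank} for $t>a$, and by $P_V$ for $0<t\le a$. Every $P_a(t)$ is invertible, and $P_a(t)\ne P_V(t)$ for $t>a$.

\smallskip
\emph{Pointwise blow-up is not enough.} For $a=0$, Lemma \ref{lm:rank} shows that $P_0$ is a coercive classical solution on $]0,\infty[$. We claim that $\la P_0(t)x,x\ra_H\to+\infty$ as $t\to0^+$ for every nonzero $x\in H$. Otherwise there are $t_k\to0$ and $c_k\in\R$ such that $\|x-c_k\xi(t_k)\|_{t_k}$ is bounded. Since $\|Q_{t_k}\|\to0$, we get $c_k\xi(t_k)\to x$ in $X$. But $|\xi(t_k)|\to\infty$, so $c_k\to0$. Hence $x_n=\lim_kc_ke^{-n^2t_k}=0$ for all $n$, a contradiction.

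\smallskip
\emph{Invertibility at each time is not enough.} Let $a>0$. Then $P_a$ blows up uniformly at $0$, and it is a classical solution on $]0,a[$ and on $]a,\infty[$. To check the time $a$, let $x=Q_ap$ with $p\in D(A)$. Since $m_n$ is decreasing, for small $h>0$ we have
\[
|\la x,\xi(a+h)\ra_{a+h}|\le\sum_n|p_n|<\infty,\qquad\|\xi(a+h)\|_{a+h}^2\ge2\sum_nn^2e^{-2n^2h}\ge c\,h^{-3/2}.
\]
Thus $\la(P_V-P_a)(a+h)x,x\ra_H=O(h^{3/2})$, and \eqref{eq:classical} holds at $t=a$. These $x$ are dense in $H$ and $0\le P_V-P_a\le P_V$, so \eqref{eq:pos} gives strong continuity at $a$. Hence $P_a$ is a classical solution on $]0,\infty[$ that is invertible at every time, blows up uniformly at $0$, and differs from $P_V$.

\section*{Appendix}
\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lm:W}]
Suppose that $W_G(x)$ is finite. Scaling $q$ gives $\la x,q\ra^2\le2W_G(x)|G^{1/2}q|^2$, so $G^{1/2}q\mapsto\la x,q\ra$ is a well defined bounded functional. By the Riesz theorem, $x=G^{1/2}z$ with $z\in\overline{\Rg(G^{1/2})}$, that is, $z=G^{-1/2}x$. For any $x$ of this form,
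\[
\la x,q\ra-\tfrac12\la Gq,q\ra=\tfrac12|z|^2-\tfrac12|z-G^{1/2}q|^2,\qquad|G^{-1/2}(x-Gq)|=|z-G^{1/2}q|.
\]
The quantity $|z-G^{1/2}q|$ can be made arbitrarily small with $q$ in any dense set. This proves (i) and (iii). The identity in (ii) is obtained by replacing $q$ with $p+q$ in the definition of $W_G$. The rest of (ii) follows because $W_G$ is nonnegative and vanishes only at $0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:1d}]
Suppose that $\phi(t_1)>\phi(t_2)$. After a reflection we may assume $t_1<t_2$. Choose $s<t_1$ in the interval and $0<\eps<\phi(t_1)-\phi(t_2)$. Put $\eta(t)=\eps(e^{k(t_1-t)}-1)$, with $k>0$ so large that $\eta(s)>\phi(s)-\phi(t_1)$. Since $\eta(t_1)=0$ and $\eta(t_2)>-\eps$, the function $\phi-\eta$ is larger at $t_1$ than at $s$ and at $t_2$. Being upper semicontinuous, it attains its maximum over $[s,t_2]$ at an interior point. But $\eta'<0$ everywhere, a contradiction.
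\end{proof}

\end{document}
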